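# THE CLASS OF ANALYTIC SUPPORTS ON WHICH CONDITIONALS DETERMINE THE DENSITY IN ALMOST EVERY COORDINATE SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\subset\mathbb R^n$ be a connected real-analytic submanifold of codimension $c$. Split the coordinates into at least two blocks, each with more than $c$ coordinates. We prove that, after almost every rotation of the axes, a positive density on $M$ is determined by its block conditionals if and only if $M$ lies in no sphere and no hyperplane. The same condition decides whether the Gibbs sampler converges in total variation from almost every point. The bound on the block sizes is sharp. We also show that, for piecewise analytic distributions, Kopciuszewski's connectivity condition is necessary and sufficient for this convergence.

## 1. Introduction

A Gibbs sampler sees its target only through conditional distributions. One therefore wants to read from the support whether these determine the target and whether the chain converges.

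Besag [4] and Arnold and Press [1] gave conditions for uniqueness. Hobert, Robert and Goutis [13] gave connectedness conditions for convergence. For two components, Berti, Pratelli and Rigo [3] proved that the law of large numbers holds exactly when the completed coordinate $\sigma$-fields have trivial intersection. They showed that this is also equivalent to ergodicity if the target is dominated by a product measure.

Domination typically fails under an equality constraint, for instance after conditioning on a sufficient statistic. Diaconis, Holmes and Shahshahani [8] studied Gibbs samplers on particular manifolds of this kind, updating random, overlapping sets of coordinates. Kopciuszewski [14] considered arbitrary reference measures and disjoint blocks. He proposed a connectivity condition for uniqueness and applied it to connected open supports. From examples he observed that uniqueness depends more on how the support is placed relative to the axes than on its shape.

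We determine what remains of this dependence when the placement is generic. Let $M$ be a connected analytic submanifold of codimension $c$, and let every block have more than $c$ coordinates. Our main result, Theorem 2, gives the following alternative for positive densities on $M$.

*If $M$ lies in a sphere or a hyperplane, uniqueness and ergodicity fail in almost every placement. For every other $M$, both hold in almost every placement.*

The theorem also describes the conserved quantities in the first case. Locally they are functions of the block parts of the linear and spherical equations of $M$, in analogy with momentum and energy in Boltzmann's theory of collision invariants. Connected open supports are the case $c=0$. For $c>0$ the directions in which the sampler can move do not span the tangent space at a generic point, so ergodicity has to come from curvature.

To pass from geometry to convergence we prove Theorem 1. It says that, for piecewise analytic distributions, the condition of [14] characterizes ergodicity. That condition was stated as a characterization of uniqueness, for which it is sufficient but not necessary (Example 3). All convergence statements below concern almost every starting point, and no rate is claimed.

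The use of Lie brackets to obtain absolute continuity is well known. See Bakhtin and Hurth [2] for Markov processes, and Christ, Nagel, Stein and Wainger [7] for Radon transforms. In those works the bracket condition is a hypothesis. Here the work lies in classifying the manifolds that satisfy it after a generic rotation, and in showing that the set where it fails cannot separate them.

## 2. Gibbs sampling with blocks

Fix positive integers $n_1,\dots,n_m$ with sum $n$, where $m\ge2$. A *placement* $W$ is an orthogonal decomposition $\mathbb R^n=W_1\oplus\dots\oplus W_m$ with $\dim W_i=n_i$. Placements form the compact analytic manifold $\mathbb F=O(n)/\prod_iO(n_i)$. "Almost every placement" refers to its invariant measure, that is, to a uniformly random rotation of the axes. Throughout, analytic means real-analytic and submanifolds are embedded, though not necessarily closed.

Let $w_i$ be the orthogonal projection onto $W_i$, and put $p_i(q)=q-w_i(q)$. Given a Borel probability measure $\pi$, let $P_i$ be the kernel that draws from $\pi$ conditionally on $p_i$. It acts on $L^2(\pi)$ as an orthogonal projection. The Gibbs sampler has the kernel
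$$P=P_1\cdots P_m\qquad\text{or}\qquad P=\sum_i\alpha_iP_i,\quad\alpha_i>0,\quad\sum_i\alpha_i=1 .$$
Everything below holds for both choices. The sampler is *ergodic* if $P^k(q,\cdot)\to\pi$ in total variation for $\pi$-almost every $q$.

We say that $\pi$ is *determined by its conditionals* if no other probability measure $\pi^*\ll\pi$ has the conditionals $P_1,\dots,P_m$. A measurable function is *invariant* if, for each $i$, it agrees almost everywhere with a function of $p_i$. The conditional law of $h\pi$ given $p_i$ has density $h/P_ih$ with respect to that of $\pi$. Thus $h\pi$ has the same conditionals as $\pi$ exactly when $h$ is invariant, and $\pi$ is determined exactly when all invariant functions are constant.

The powers of $P$ and of its adjoint converge strongly in $L^2(\pi)$ to the projection onto the invariant functions. This is Halperin's theorem [11] for the product and the spectral theorem for the average. In particular, ergodicity implies uniqueness. We need the following standard partial converse (compare [9]).

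**LEMMA 1.** *Let $\pi$ be determined by its conditionals. If for some $k$ the measure $\pi(dq)P^k(q,dq')$ is not singular with respect to $\pi\otimes\pi$, then the sampler is ergodic.*

Proof. Let $P^k_s(q,\cdot)$ be the part of $P^k(q,\cdot)$ singular to $\pi$, and let $\sigma_k(q)$ be its mass. Since $P$ preserves absolute continuity,
$$\sigma_{k+l}(q)\le\int\sigma_l(q')\,P^k_s(q,dq').$$
Hence $\sigma_k$ decreases to a function $\sigma$ with $\sigma\le P^k_s\sigma\le P^k\sigma$. By stationarity $\sigma=P\sigma$ almost everywhere, so $\sigma$ is almost everywhere constant. The same inequality now gives $\sigma\le\sigma\sigma_k$ almost everywhere. For the $k$ in the hypothesis, $\sigma_k<1$ on a set of positive measure, so $\sigma=0$.

It remains to consider absolutely continuous initial laws. These converge to $\pi$ in total variation, because the powers of the adjoint converge in $L^2$ and hence in $L^1$. ∎

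## 3. Two theorems about uniqueness and ergodicity

We first keep the placement fixed. The following relation is taken from [14].

**DEFINITION 1.** For $A\subset\mathbb R^n$, write $qR_Aq'$ if there are points $q=q_0,\dots,q_L=q'$ in $A$ such that each difference $q_j-q_{j-1}$ belongs to one of the $W_i$. Such a sequence is a *path* in $A$.

For Borel $A$ this relation is universally measurable. Condition (7) of [14] can be written as
$$\text{for every Borel }A\text{ with }\pi(A)=1,\quad qR_Aq'\text{ for }\pi\otimes\pi\text{-almost all }(q,q').\tag{K}$$

Call $\pi$ *piecewise analytic* if it is absolutely continuous with respect to the sum of the volume measures of countably many analytic submanifolds. Their dimensions may differ and may be zero, and the density need only be measurable. For such $\pi$ it will suffice to test (K) on one set.

**DEFINITION 2.** A *regular support* of $\pi$ is a countable union $N=\bigcup N_k$ of full measure, where each $N_k$ is a Borel subset of a smooth submanifold $S_k$ and:

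(a) on $N_k$, the measures $\pi$ and $\mathrm{vol}_{S_k}$ have the same null sets, and every point of $N_k$ is a density point of $N_k$ in $S_k$;

(b) each $p_i$ is a submersion of $S_k$ onto a submanifold $T_{ik}$;

(c) if $q\in N_k$, $q'\in N_l$ and $p_i(q)=p_i(q')$, then $T_{ik}$ and $T_{il}$ coincide near $p_i(q)$.

**LEMMA 2.** *Every piecewise analytic distribution has a regular support.*

Proof. On a connected analytic manifold, each $p_i$ has constant rank outside a closed null set. By the constant rank theorem we may therefore assume that the given manifolds $S_k$ satisfy (b), with analytic $T_{ik}$. Take a density of $\pi$ with respect to a finite measure equivalent to $\sum\mathrm{vol}_{S_k}$, and let $N_k$ be the part of $S_k$ where it is positive.

If $T,T'$ are analytic submanifolds, the points of $T\cap T'$ near which $T\not\subset T'$ form a null subset of $T$. Indeed, near such a point $T\cap T'$ lies in the zero set of a nonzero analytic function on $T$. Remove from $N_k$ these points for all pairs $(S_k,S_l)$, and their preimages under $p_i$ for all pairs $(T_{ik},T_{il})$. Then remove the points that are not density points.

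Only a $\mathrm{vol}_{S_k}$-null set has been removed from $N_k$. Now (c) holds. Also $S_k$ and $S_l$ coincide near every point of $N_k\cap N_l$, which gives (a). ∎

**THEOREM 1.** *Let $\pi$ have a regular support $N$, as it does when it is piecewise analytic. The following are equivalent:*

*(i) the Gibbs sampler is ergodic;*

*(ii) condition* (K) *holds;*

*(iii) $qR_Nq'$ for $\pi\otimes\pi$-almost all $(q,q')$.*

Proof. Assume (i), and let $\pi(A)=1$. Almost surely, every update of the stationary chain lands in $A$. Thus for almost every $q$ all the measures $P^k(q,\cdot)$ are concentrated on the $R_A$-class of $q$. So is their limit $\pi$, which proves (ii). Clearly (ii) implies (iii).

Assume (iii). We check the two hypotheses of Lemma 1. Let $E$ be an invariant set, so that $E=p_i^{-1}(E_i)$ up to a null set for each $i$. By (a) and (b), $E$ has density one in $S_k$ at $q\in N_k$ exactly when $E_i$ has density one in $T_{ik}$ at $p_i(q)$. By (c), this property does not depend on $k$ and is preserved along paths in $N$. By Lebesgue's density theorem it agrees almost everywhere with membership in $E$. Hence $\pi(E)\in\{0,1\}$, and $\pi$ is determined by its conditionals.

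By repeating points, we can make any path use the blocks in cyclic order and have length $L$ divisible by $m$. For indices $k_0,\dots,k_L$, let $\mathcal P$ consist of the sequences $(q_j)\in\prod S_{k_j}$ with the following property: for each $j\ge1$ and $i\equiv j\pmod m$, we have $p_i(q_{j-1})=p_i(q_j)$, and $T_{ik_{j-1}}$, $T_{ik_j}$ coincide near this point.

The set $\mathcal P$ is an iterated fibre product of submersions. It is therefore a smooth manifold, and every coordinate map $q_j$ is a submersion. Consequently every point of $\mathcal P_N=\mathcal P\cap\prod N_{k_j}$ is a density point of $\mathcal P_N$.

There are countably many manifolds $\mathcal P$. By (iii), (a) and Sard's theorem, one of the endpoint maps $\mathcal P\to S_{k_0}\times S_{k_L}$ is a submersion at a point of $\mathcal P_N$. For this $\mathcal P$ and any $\pi\otimes\pi$-null set, the paths in $\mathcal P_N$ whose endpoint pair avoids that set have positive volume.

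By the coarea formula, for almost every $y\in T_{ik}$ the volume on $N_k\cap p_i^{-1}(y)$ is absolutely continuous with respect to $\pi(\,\cdot\mid p_i=y)$. By Fubini's theorem, every subset of $\mathcal P_N$ of positive volume therefore has positive probability under $L$ cyclic updates started from $\pi$. This gives the second hypothesis of Lemma 1 for the systematic scan. The random scan makes the same $L$ updates with positive probability. ∎

We now let the placement vary. For the rest of this section,
$$M\subset\mathbb R^n\text{ is a connected analytic submanifold of codimension }c,\quad\text{and }n_i>c\text{ for all }i.\tag{1}$$
Let $\mathcal S$ be the space of functions $F(q)=\kappa|q|^2+\langle\ell,q\rangle+\gamma$. Let $\mathcal K\subset\mathcal S$ consist of those that vanish on $M$, and put $s=\dim\mathcal K$. Thus $s=0$ means that $M$ lies in no sphere and no hyperplane.

For $F\in\mathcal K$, the sum $\sum_iF(w_i(q))$ is constant on $M$. Hence each of its terms is, on $M$, a function of every $p_j$. Choose a basis $F_1,\dots,F_s$ of $\mathcal K$, and collect these conserved quantities in
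$$Q_W(q)=\big(F_l(w_i(q))\big)_{l\le s,\ i<m}\in\mathbb R^{s(m-1)}.$$
We shall show that locally, for almost every $W$, there are no others.

Our algebraic tool is Hopf's inequality. If $\mathcal U,\mathcal V$ are nonzero finite-dimensional spaces of analytic functions on a connected manifold, the span of their products satisfies
$$\dim(\mathcal U\mathcal V)\ge\dim\mathcal U+\dim\mathcal V-1.\tag{2}$$
To see this, order the Taylor monomials at a point by degree and then lexicographically. The nonzero elements of an $r$-dimensional space have exactly $r$ different lowest exponents. These exponents add under multiplication, and in an ordered group two sets of sizes $r,r'$ have at least $r+r'-1$ sums.

**LEMMA 3.** *Let $X,Y$ be Euclidean spaces. Let $C\subset Y$ be a connected analytic submanifold of positive dimension, and let $\mathcal Y$ be the space of restrictions to $C$ of affine functions. Let $\mathcal T$ be either the space of all affine maps $Y\to X$, or a linear hyperplane in it that does not contain all constant maps.*

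*Let $w\not\equiv0$ be an analytic map from $C$ to the symmetric $k$-linear forms on $X$, where $k\ge1$ and $w$ is nonconstant if $k=1$. Suppose that*
$$w(\xi,\dots,\xi)\in\mathcal Y\qquad\text{for all }\xi\in\mathcal T.$$
*Then there are $a\in X\setminus\{0\}$ and $y_*\in Y$ such that $\mathcal T=\{\xi:\langle a,\xi(y_*)\rangle=0\}$, and $|y-y_*|$ is not constant on $C$.*

Proof. First let $k=1$. Let $\mathcal A$ be spanned by $1$ and the components of $w$. Then $\dim\mathcal A\ge2$, and the hypothesis gives
$$\dim(\mathcal A\mathcal Y)\le\dim\mathcal Y+\operatorname{codim}\mathcal T.$$
By (2), $\mathcal T$ is a hyperplane and $\dim\mathcal A=2$. Thus $w=w_0+t\langle a,\cdot\rangle$, where $w_0$ and $a\ne0$ are constant and $t$ is a nonconstant function.

By (2) again, the subspace $\{\xi:w(\xi)\in\mathcal Y\}$ is proper, so it equals $\mathcal T$. It is also $\{\xi:t\langle a,\xi\rangle\in\mathcal Y\}$. Hence the affine functions $\ell$ on $Y$ with $t\ell\in\mathcal Y$ form a hyperplane not containing $1$. Such a hyperplane is $\{\ell:\ell(y_*)=0\}$ for some $y_*$, and this gives the stated form of $\mathcal T$.

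It also gives a linear map $J$ and a vector $\tau$ with
$$t\,(y-y_*)=J(y-y_*)+\tau\qquad\text{on }C.$$
If $|y-y_*|$ were constant on $C$, the rational function $|(tI-J)^{-1}\tau|^2$ would equal a positive constant on an interval of values of $t$. This is impossible, since it tends to zero at infinity.

Now let $k\ge2$, and suppose that the conclusion fails. By the first case, every analytic $\alpha:C\to X^*$ with $\alpha(\xi)\in\mathcal Y$ for all $\xi\in\mathcal T$ is constant. By polarization, $w(\xi_1,\dots,\xi_k)\in\mathcal Y$ for all $\xi_j\in\mathcal T$. It follows that $w(x,\xi_2,\dots,\xi_k)$ is constant for each $x\in X$.

Constants belong to $\mathcal Y$, so the same argument shows that $\alpha=w(x,\cdot,\xi_3,\dots,\xi_k)$ is a constant covector. The function $\alpha(\xi)$ is constant on $C$ for $\xi\in\mathcal T$ and for constant $\xi$, hence for every affine $\xi$. Therefore $\alpha=0$. Finally, $\{\xi(y):\xi\in\mathcal T\}=X$ for all $y$ with at most one exception. So $w\equiv0$, a contradiction. ∎

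Let $c<r<n$, and let $\mathcal G_r$ be the manifold of $r$-dimensional affine subspaces. Its tangent space at $\Pi$ consists of the affine maps from $\Pi$ to the orthogonal complement of $\Pi$. Constant maps correspond to translations.

Suppose that $\Pi_0$ meets $M$ transversally at a point. By the implicit function theorem, the subspaces $\Pi$ near $\Pi_0$ cut out near that point an analytic family of connected *local sections* $C_\Pi\subset M\cap\Pi$, of dimension $r-c$.

**DEFINITION 3.** The section $C_\Pi$ is *special* if some $F\in\mathcal S$ vanishes on it, while $F|_\Pi$ is not the restriction of an element of $\mathcal K$.

Part (a) of the next lemma is a local analogue of the classical fact that a general linear section, of positive dimension, of an irreducible nondegenerate projective variety is nondegenerate [12].

**LEMMA 4.** *(a) The subspaces $\Pi$ with special $C_\Pi$ form a set with empty interior.*

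*(b) Let $H\subset\mathcal G_r$ be an analytic hypersurface of such subspaces, none of whose tangent spaces contains all translations. Then for each $\Pi$ in a nonempty open subset of $H$ there are $a\ne0$ and $q_*\in\Pi$ such that*
$$T_\Pi H=\{\xi:\langle a,\xi(q_*)\rangle=0\},$$
*and $|q-q_*|$ is not constant on $C_\Pi$.*

Proof. Let $H$ be either as in (b) or a nonempty open set of subspaces with special sections. The dimensions of the restrictions to $C_\Pi$ of $\mathcal S$ and of the space of affine functions are lower semicontinuous in $\Pi$. Pass to an open subset of $H$ on which both are constant.

Fix $\Pi$ there. Choose orthogonal coordinates $(x,y)\in X\oplus Y$ with $\Pi=\{x=0\}$, put $C=C_\Pi$, and define $\mathcal Y$ as in Lemma 3. If $C$ lies in a sphere, let $\mathcal L=\mathcal S$. Otherwise let $\mathcal L$ be the space of affine functions. In both cases $\mathcal L|_C=\mathcal Y$, and $\mathcal L$ contains a function $F$ as in Definition 3.

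The sections parallel to $\Pi$ give coordinates $(x,z)$ on $M$ near $C$, with $z\in C$. For every $\alpha\in X$, the function $F-\langle\alpha,x\rangle$ lies outside $\mathcal K$, so it vanishes on no open subset of $M$. After subtracting such a linear term if necessary, we have on $M$
$$F=w(z)(x,\dots,x)+O(|x|^{k+1}),$$
where $w\not\equiv0$ is $k$-linear, $k\ge1$, and $w$ is nonconstant if $k=1$.

Let $\Pi_\varepsilon$ be a curve in $H$ through $\Pi$ with velocity $\xi$. Its sections are given by $x=\varepsilon\xi(z)+O(\varepsilon^2)$, locally uniformly in $z$. Along them, $\varepsilon^{-k}F\to w(\xi,\dots,\xi)$.

Choose $G_1,\dots,G_l\in\mathcal L$ restricting to a basis of $\mathcal Y$. Since the dimension of $\mathcal L|_{C_{\Pi_\varepsilon}}$ is constant, the functions $G_1,\dots,G_l,\varepsilon^{-k}F$ are linearly dependent on $C_{\Pi_\varepsilon}$. Their determinant at any $l+1$ points therefore vanishes, and so does its limit. Thus $w(\xi,\dots,\xi)\in\mathcal Y$.

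Lemma 3 with $\mathcal T=T_\Pi H$ now proves (b). It also shows that $H$ cannot be open, which proves (a). ∎

Put
$$\mathcal X=\{(q,W)\in M\times\mathbb F:\ T_qM+W_i=\mathbb R^n\text{ for all }i\}.$$
This open set is characterized by the following property:
$$\text{a vector normal to }M\text{ at }q\text{ and orthogonal to some }W_i\text{ is zero.}\tag{3}$$
On $\mathcal X$ define
$$D_i=T_qM\cap W_i,\qquad\Delta=\ker dQ_W\subset T_qM.$$
We regard these as spaces of tangent vectors to $\mathcal X$ that keep $W$ fixed. We have $D_i\subset\Delta$ and $\dim D_i=n_i-c\ge1$.

The map $F\mapsto\nabla F(q)$ is injective on $\mathcal K$, because an element of its kernel is a multiple of $|\cdot-q|^2$. Denote its image, a space of normal vectors, by $\nabla\mathcal K(q)$. Note that $\nabla(F\circ w_i)=w_i\nabla F$.

Suppose that $\sum_{i<m}w_i\nabla F^{(i)}(q)$ is normal to $M$, with $F^{(i)}\in\mathcal K$. It is orthogonal to $W_m$, so it vanishes by (3). Then each $w_i\nabla F^{(i)}(q)=0$, and (3) gives $F^{(i)}=0$. Thus $Q_W$ is a submersion at the points of $\mathcal X$.

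The next lemma is the main step. It excludes both additional local first integrals and isolated barriers that move with the placement.

**LEMMA 5.** *An analytic hypersurface $B\subset\mathcal X$ that is everywhere tangent to $D_1,\dots,D_m$ is everywhere tangent to $\Delta$.*

Proof. Let $\omega$ be the differential along $M$ of a local defining function of $B$. It vanishes on $D_i$, so there is a unique vector $\omega_i\perp W_i$ that represents $\omega$ on $T_qM$. The differences $\omega_i-\omega_j$ are normal to $M$. If they all lie in $\nabla\mathcal K(q)$, then
$$\omega_m=\sum_{i<m}w_i(\omega_m-\omega_i)$$
is a combination of gradients of components of $Q_W$, and $\omega$ vanishes on $\Delta$.

Suppose that at some point they do not. After shrinking $B$ and renumbering the blocks, we have
$$\omega_1-\omega_2\notin\nabla\mathcal K(q)\ \text{ throughout }B,\qquad n_1\le n_2.\tag{4}$$
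In particular $\omega\ne0$. So $B\to\mathbb F$ is a submersion, and its fibres $\Sigma_W$ are hypersurfaces of $M$. We derive a contradiction in four steps.

*Step 1. Reduction to two blocks.* Let $m>2$. A vector orthogonal to $T_q\Sigma_W$, $W_1$ and $W_2$ represents some multiple $\lambda\omega$ on $T_qM$. It equals both $\lambda\omega_1$ and $\lambda\omega_2$, so it is zero. Hence $\Sigma_W$ is transversal to $\Pi=q+W_1+W_2$, and $(q,W)\mapsto\Pi$ is a submersion from $B$ to $\mathcal G_{n_1+n_2}$.

By Lemma 4(a), we can choose a point of $B$ for which $C_\Pi$ is not special. Replace $\mathbb R^n$ by this $\Pi$ and $M$ by $C_\Pi$, and let only the splitting of $W_1+W_2$ vary. The codimension is still $c$, the new $\mathcal K$ is $\mathcal K|_\Pi$, and the new $\omega_1,\omega_2$ are the projections of the old ones. By (3), condition (4) persists. We may therefore assume $m=2$.

*Step 2. Variation of the placement.* The map $(q,W)\mapsto q+W_i$ is now a submersion $\mathcal X\to\mathcal G_{n_i}$ with kernel $D_i$. Thus, for $i=1,2$, the hypersurface $B$ is locally the preimage of a hypersurface $H_i\subset\mathcal G_{n_i}$.

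Take any point of $B$, write $X=W_1$ and $Y=W_2$ for its placement, and write $q=x+y$. Nearby placements are
$$\{x-A^Tx:x\in X\}\oplus\{Ay+y:y\in Y\},\qquad A\in\operatorname{Hom}(Y,X).$$
The translates of these two subspaces through $q$ meet $Y$ at $y+A^Tx$ and $X$ at $x-Ay$, respectively. Let $f$ and $g$ be defining functions of $H_2$ and $H_1$ in these coordinates. Both pull back to defining functions of $B$, so for $q\in M$
$$f(x-Ay,A)=\mu(q,A)\,g(y+A^Tx,A),\tag{5}$$
with $\mu$ analytic and nowhere zero. At $A=0$ put
$$a(x)=\nabla_xf,\qquad\Gamma(x)=\nabla_Af\in\operatorname{Hom}(Y,X),\qquad b(q)=\mu\nabla_yg.$$

We work on $\Sigma=\Sigma_W$, where $f=g=0$. Differentiating (5) along $M$ gives
$$\langle a,dx\rangle=\langle b,dy\rangle\quad\text{on }T_qM.\tag{6}$$
So we may take $\omega_2=a$ and $\omega_1=b$. Both are nonzero, and $a-b$ is a normal vector outside $\nabla\mathcal K(q)$. Differentiating (5) in $A$ gives, on $\Sigma$,
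$$\Gamma-ay^T=\mu\big(\nabla_Ag+x(\nabla_yg)^T\big).$$
Differentiate this in a direction $u\in D_1(q)\subset T_q\Sigma$. Such a direction keeps $y$ fixed, and $u\perp a$ by (6). With $\lambda=\partial_u\mu/\mu$ we obtain
$$\partial_u\Gamma-(\partial_ua)y^T=\lambda(\Gamma-ay^T)+ub^T.\tag{7}$$

Let $C\subset\Sigma$ be the local section on which $x$ is fixed, and identify its points with their $y$-coordinates. Along $C$, the quantities $a,\Gamma$ and their derivatives in $x$ are constant. By (6), $\langle b,dy\rangle=0$ on $C$.

*Step 3. The section $C$ is special.* Suppose it is not. The affine functions on $x+Y$ that vanish on $C$ then come from $\mathcal K$. So the affine hull of $C$ has dimension $k\ge n_2-s$.

Let $E\subset X$ consist of the vectors orthogonal to $a$ and to $\nabla\mathcal K(q)$. It is the same for all $q\in C$, because the $X$-component of $\nabla F(q)$ depends only on $x$. It contains every $D_1(q)$. By (3) and (4), $\dim E=n_1-s-1$. Thus
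$$k>\dim E\ge1.\tag{8}$$

We first eliminate $\lambda$. Multiplying (7) on the left by $a^T$ gives
$$a^T\partial_u\Gamma-\lambda a^T\Gamma=\theta y^T,\qquad\theta=\langle\partial_ua,a\rangle-\lambda|a|^2.$$
Regard these as functions on the connected analytic manifold $\{(q,u):q\in C,\ u\in D_1(q)\}$. The span $\mathcal U$ of $\lambda$ and the coordinates of $u$ has dimension at most $\dim E+1\le k$. It contains $\theta$ and the components of $\theta y$. Hence $\theta\mathcal Y\subset\mathcal U$, where the space $\mathcal Y$ of affine functions on $C$ has dimension $k+1$. This forces $\theta\equiv0$.

So $\lambda=\langle\partial_ua,a\rangle/|a|^2$ is a linear function of $u$ that does not depend on $q\in C$. Applying (7) to a vector $z\in Y$, we get
$$\big(L_z-\langle y,z\rangle S\big)u=\langle b,z\rangle u,\tag{9}$$
where $L_zu=(\partial_u\Gamma-\lambda\Gamma)z$ and $Su=\partial_ua-\lambda a$ define linear maps of $X$ independent of $q\in C$.

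Take points $y_1,\dots,y_k\in C$, the corresponding vectors $b_j$, and nonzero vectors $u_j\in D_1$ at these points. Let $z$ be orthogonal to all $y_j-y_1$. By (9), the $u_j$ are eigenvectors of one linear map, with eigenvalues $\langle b_j,z\rangle$. By (8) they are linearly dependent, so two of the eigenvalues coincide.

A real vector space is not a finite union of proper subspaces. Hence one pair $i\ne j$ works for all such $z$, and
$$(b_i-b_j)\wedge(y_2-y_1)\wedge\dots\wedge(y_k-y_1)=0.$$
One of these finitely many analytic expressions must vanish identically on $C^k$. By symmetry, so does the one with $(i,j)=(2,1)$.

Given $y_1\ne y_2$, extend them to affinely independent points $y_1,\dots,y_{k+1}$ of $C$. Omitting each of $y_3,\dots,y_{k+1}$ in turn shows that $b_2-b_1$ is a multiple of $y_2-y_1$. For three noncollinear points the three multipliers must agree. Since $k\ge2$, such a triple exists, and any further point is noncollinear with two of its members. Therefore
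$$b=\kappa y+b_0\quad\text{on }C$$
for constants $\kappa$ and $b_0$.

Since $\langle b,dy\rangle=0$, the function $\frac\kappa2|y|^2+\langle b_0,y\rangle+\gamma$ vanishes on $C$ for a suitable $\gamma$. As $C$ is not special, this function is the restriction to $x+Y$ of some $F\in\mathcal K$. The normal vector $a-b+\nabla F$ is then orthogonal to $Y$, so it is zero by (3). This contradicts (4). Thus $C$ is special.

*Step 4. The contradiction.* The point of $B$ in Step 2 was arbitrary, so all the sections given by $H_2$ are special. Since $a\ne0$, no tangent space of $H_2$ contains all translations. Apply Lemma 4(b), and choose the point in Step 2 over the open set that it provides.

The tangent space of $H_2$ at $x+Y$ consists of the maps $\xi(y)=v+Ay$ with $\langle a,v\rangle+\langle\Gamma,A\rangle=0$. Lemma 4(b) therefore gives
$$\Gamma(x)=a(x)y_*(x)^T$$
on an open part of the hypersurface $\{f(\cdot,0)=0\}$, with $|y-y_*|$ nonconstant on $C$. The function $y_*=\Gamma^Ta/|a|^2$ is analytic.

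Let $q\in C$ and $0\ne u\in D_1(q)$. Since $u\perp a$, this vector is tangent to that hypersurface, so
$$\partial_u\Gamma=(\partial_ua)y_*^T+a(\partial_uy_*)^T.$$
Substitute this into (7) and multiply on the left by $u^T$. The result is
$$\langle\partial_ua,u\rangle\,(y_*-y)=|u|^2b.$$
As $b\ne0$, the vector $y-y_*$ is a multiple of $b$ at every point of $C$. But $\langle b,dy\rangle=0$ on $C$, so $|y-y_*|$ is constant there. This contradiction proves the lemma. ∎

**THEOREM 2.** *Assume* (1). *For almost every placement $W$, the following holds for every distribution $\pi$ with an almost everywhere positive density with respect to volume on $M$.*

*(a) Every measurable function of $Q_W$ is invariant. Conversely, if $h$ is invariant, then for almost every $\tau\in\mathbb R^{s(m-1)}$ it is almost everywhere constant on each connected component of the manifold $Q_W^{-1}(\tau)$.*

*(b) If $M$ lies in no sphere and no hyperplane, then $\pi$ is determined by its conditionals and the Gibbs sampler is ergodic. Otherwise neither property holds.*

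Proof. Project the standard basis vectors of $\mathbb R^n$ orthogonally onto each $D_i$. This gives finitely many analytic vector fields on $\mathcal X$. Let $\mathfrak L$ be the Lie algebra that they generate. Its values lie in $\Delta$. Put
$$Z=\{(q,W)\in\mathcal X:\ \mathfrak L(q,W)\ne\Delta(q,W)\}.$$
This is the common zero set of a family of analytic minors. It is therefore closed in $\mathcal X$, and is locally the zero set of finitely many analytic functions [10].

The set $Z$ has empty interior. Otherwise $\mathfrak L$ would have constant rank, smaller than $\dim\Delta$, on an open set. Frobenius' theorem would then give an analytic first integral whose differential does not vanish on $\Delta$, and a level set of it would contradict Lemma 5.

By the stratification of analytic sets [5], $Z$ is a countable union of submanifolds of codimension at least two and of analytic hypersurfaces that are open in $Z$. The rank of a Lie algebra of analytic vector fields is constant along their integral curves [15], so our flows preserve $Z$. The hypersurfaces are consequently tangent to all $D_i$, and by Lemma 5 to $\Delta$.

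Consider
$$\Psi:M\times\mathbb F\to\mathbb F\times\mathbb R^{s(m-1)},\qquad\Psi(q,W)=(W,Q_W(q)).$$
On $\mathcal X$ it is a submersion with kernel $\Delta$. Its restriction to each of the above hypersurfaces is thus nowhere a submersion, and has a null image.

The complement of $\mathcal X$ is the set where the projection of the $c$-dimensional normal space to some $W_i$ fails to be injective. Stratified by rank, it is a finite union of submanifolds of codimension at least $\min_i(n_i-c+1)\ge2$.

Let $M_W=\{q:(q,W)\in\mathcal X\setminus Z\}$. This set is open, and it has full measure in $M$ for almost every $W$. Apply Sard's theorem to $\Psi$ and to its restrictions to all the strata of codimension at least two. For almost every $(W,\tau)$, the level set $Q_W^{-1}(\tau)$ is a manifold, and its part outside $M_W$ is a closed countable union of submanifolds of codimension at least two. Removing such a set does not disconnect a connected manifold. Hence, for almost every $W$ and then almost every $\tau$,
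$$M_W\text{ meets each component of }Q_W^{-1}(\tau)\text{ in a connected set of full measure.}\tag{10}$$
Fix such a $W$. The choice does not involve $\pi$.

We have already seen that functions of $Q_W$ are invariant. Let $h$ be invariant; replacing it by $\arctan h$, we may assume that it is bounded. On $M_W$, the map $p_i$ is a submersion with kernel $D_i$. So $h$, as a distribution, is annihilated by the vector fields tangent to $D_i$. It is then annihilated by their brackets, and hence by all smooth fields tangent to $\Delta$. Thus $h$ is locally on $M_W$ almost everywhere a function of $Q_W$. Fubini's theorem and (10) give (a).

If $s=0$, the only level set is $M$, and (10) says that $M_W$ is connected. Each $p_i$ maps it submersively onto an open subset of $W_i^\perp$, so it is a regular support with a single piece. The algebra $\mathfrak L$ spans its tangent space everywhere. By Chow's theorem [6], any two of its points are joined within it by finitely many integral curves of our vector fields. Each curve stays in a translate of one $W_i$. Condition (iii) of Theorem 1 holds, and ergodicity and uniqueness follow.

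If $s>0$, then $Q_W$ is invariant and, being a submersion on $M_W$, is not almost everywhere constant. Both properties fail. ∎

A general linear change of coordinates removes the spherical obstruction.

**COROLLARY 1.** *Assume* (1), *fix the placement, and let $M$ lie in no hyperplane. For Lebesgue-almost every invertible matrix $G$, every positive density on $GM$ is determined by its conditionals and has an ergodic Gibbs sampler.*

Proof. By (2), the quadratic forms that agree on $M$ with an affine function form a proper subspace. For almost every $G$ the form $|Gq|^2$ is outside it, so $GM$ lies in no sphere. For each such $G$, Theorem 2 gives the conclusion for $UG$ with almost every $U\in O(n)$.

By Theorem 1, ergodicity does not depend on which positive density is chosen. For a fixed density on $M$, the conditional kernels of its image can be chosen jointly Borel in $G$, so the set of good matrices is measurable. Lebesgue measure is invariant under $G\mapsto UG$, and Fubini's theorem finishes the proof. ∎

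## 4. Examples

The first example illustrates Theorem 2, and the second shows that its bound on the block sizes is sharp. The last two concern condition (K).

**EXAMPLE 1.** Let $M=\{q\in\mathbb R^4:\sum a_jq_j^2=1\}$ with all $a_j>0$, and take two blocks of size two. In the original axes the sampler conserves $a_1q_1^2+a_2q_2^2$. If the $a_j$ are equal, such a conservation law exists in every placement. If they are not all equal, Theorem 2 gives ergodicity in almost every placement.

More generally, consider a connected analytic hypersurface in $\mathbb R^{2m}$, $m\ge2$, that is not part of a sphere or a hyperplane. After one random rotation, updating $m$ fixed, disjoint pairs of coordinates almost surely gives an ergodic sampler for every positive density.

**EXAMPLE 2.** Let $n_1=c\ge1$. Let $M$ be the graph, over the unit ball of $W_1^\perp$, of the map $\varepsilon(t^3,\dots,t^{c+2})\in W_1$, where $t$ is one coordinate of the ball and $\varepsilon>0$. Comparison of degrees shows that $M$ lies in no sphere and no hyperplane. Since the map is Lipschitz, $p_1$ is injective on $M$ for all placements near $W$. Then $w_1$ is a nonconstant invariant function, so uniqueness fails on an open set of placements.

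If $n_1<c$, uniqueness fails in almost every placement for every connected analytic $M$ of dimension $d\ge1$. Indeed, the triples $(q,q',W)$ with $q,q'\in M$ and $0\ne q'-q\in W_1$ form a manifold of dimension $d+\dim\mathbb F+n_1-c$. Its projection to $M\times\mathbb F$ is null. So for almost every $W$ the map $p_1$ is injective on a set of full measure, and $w_1$ is again invariant and nonconstant.

**EXAMPLE 3.** Take a positive density on the ellipse $x^2+2xy\cos\theta+y^2=1$, with the blocks $x$ and $y$. A linear map of the ellipse onto a circle turns the two coordinate moves into reflections whose product is a rotation through $2\theta$.

If this rotation has infinite order, all invariant functions are constant, and the density is determined by its conditionals. However, only countably many points can be reached from any given point. So (K) fails and the sampler is not ergodic. The necessity assertion in Theorems 1 and 2 of [14] is therefore false.

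Our Theorem 1 also differs from Example 5 of [14]. There a mixture of area and length on a horizontal segment satisfies (K) and is said to give a nonergodic chain. In fact the conditional law on a vertical line through the segment has an atom on it. The chain reaches the segment with positive probability, and Theorem 1 shows that it is ergodic.

**EXAMPLE 4.** Theorem 1 does not extend to arbitrary measures. Let $X$ be a sequence of independent fair bits, and obtain $Y$ by flipping each bit independently with probability $1/4$. Regard both as points of the Cantor set, and let $\pi$ be the law of $(X,Y)$.

Take an independent copy $(X',Y')$. Put $Y_j''=X_j$ where $X_j=X_j'$, and let $Y''_j$ be a new fair bit elsewhere. Every point of the path
$$(X,Y),\quad(X,Y''),\quad(X',Y''),\quad(X',Y')$$
has law $\pi$, and its endpoints are independent. Thus (K) holds.

On the other hand, after $k$ systematic sweeps the second coordinate agrees with its initial value at a set of positions of frequency $(1+4^{-k})/2$. Under $\pi\otimes\pi$ this frequency is $1/2$. Hence $P^k(q,\cdot)$ is singular to $\pi$ for every $k$ and almost every $q$.
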